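# Stationary points of merit functions for generalized complementarity problems over symmetric cones: the sharp Hölder threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalized complementarity problem over a symmetric cone, GSCCP$(f,g)$, for continuous mappings $f,g$ with a local relatively Cartesian $P_0$-property, which includes a nonzero index condition. No H-differentiability is assumed. We prove a sharp lower bound for the slope of the Fischer–Burmeister merit function at a point that is not a solution. When $g$ is the identity, the bound shows that stationary points are solutions if $f$ is Hölder continuous with exponent greater than $1/2$. On every reducible symmetric cone, exponent $1/2$ allows local minimizers that are not solutions, and no sum of continuous blockwise merit functions excludes them for all continuous data. However, after an arbitrarily small change of the norm applied to the residual, every local minimizer is a solution for all continuous pairs with the above property.

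*Keywords:* Generalized complementarity problem; Symmetric cone; Cartesian $P_0$-property; Merit function; H-differentiability; Hölder continuity; Topological degree

## 1. Introduction

Let $J$ be a Euclidean Jordan algebra with symmetric cone $K$, and let $f,g:J\to J$ be continuous. The problem GSCCP$(f,g)$ asks for a point $x\in J$ with

$$f(x)\in K,\qquad g(x)\in K,\qquad \langle f(x),g(x)\rangle=0. \tag{1.1}$$

We fix an orthogonal decomposition $J=J_1\times\cdots\times J_m$, $K=K_1\times\cdots\times K_m$ into nonzero Euclidean Jordan algebras and their cones. The factors need not be simple. Then (1.1) splits into the $m$ blocks

$$f_\nu(x)\in K_\nu,\qquad g_\nu(x)\in K_\nu,\qquad \langle f_\nu(x),g_\nu(x)\rangle=0. \tag{1.2}$$

Nonlinear, second-order cone and semidefinite complementarity problems all have this form. A common way to solve them is to minimize a merit function $\Psi$, and one then needs to know that stationary points of $\Psi$ are solutions. For the Fischer–Burmeister (FB) merit function and smooth data, this holds under the $P_0$-property on the orthant (Ref. [2]). On symmetric cones it holds under column monotonicity or the Cartesian $P_0$-property of Ref. [3]; see Ref. [4]. On the orthant, locally Lipschitzian monotone data were treated in Ref. [5], and continuous data were studied through approximate Jacobians in Ref. [6].

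H-differentials, introduced in Ref. [7], were applied to merit functions on the orthant in Refs. [8–10]. Tang and Ma (Ref. [1]) carried the stationary point theorem for H-differentiable pairs $(f,g)$ over to symmetric cones, using relatively Cartesian $P_0$-type conditions; see also Ref. [11]. An H-differentiable mapping need not be locally Lipschitzian, but it always satisfies $\|f(x)-f(\bar x)\|=O(\|x-\bar x\|)$. To our knowledge, it has not been determined how much regularity the $P_0$ theorem requires, even on the orthant.

In this paper we determine it. Assume the local relatively Cartesian $P_0$-property of Definition 2.2.

1. At a non-solution, the slope of the FB merit function is at least $\sigma-2\gamma^2$. Here $\sigma>0$ depends only on the values of $f$ and $g$ at the point, and $\gamma$ is a pointwise Hölder constant of order $1/2$ of the blocks that are already solved (Theorem 4.1). The theorem for H-differentiable data follows, without invertibility of the H-differentials of $g$ (Corollary 4.2).
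2. For $m\ge2$ and $g(x)=x$, the bound is attained. A modulus of continuity $\mu$ excludes spurious stationary points for all Cartesian $P_0$ mappings if and only if $\liminf_{r\downarrow0}\mu(r)/\sqrt r=0$. Moreover, every sum of continuous blockwise merit functions has a spurious local minimizer for some continuous Cartesian $P_0$ mapping (Theorem 4.2).
3. There is a merit function, arbitrarily close in ratio to the FB merit function and continuously differentiable in the values of $f$ and $g$, whose local minimizers are solutions with no regularity beyond continuity (Theorem 4.3).

Only the opening part of Ref. [1] was available to us. We therefore compare with its theorem as announced there, in the form known for the orthant from Ref. [9], and we use no result of Ref. [1]. We could not check which C-function it employs, so we work with the whole class of Definition 3.1.

Our descent argument is related to the passage from $P$-functions to $S$-functions in Ref. [12] and to the use of degree for continuous $P_0$-functions in Ref. [13]. The norm in Theorem 4.3 ignores small coordinates, a device from renorming theory (Ref. [14]).

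Section 2 collects definitions. Section 3 gives the properties of the merit functions and constructs descent points without derivatives of $f$ or $g$. Section 4 contains the stationary point analysis.

Throughout, $\Pi_C$ is the projection onto a closed convex cone $C$, and $C^*=\{p:\langle p,y\rangle\ge0\ \forall y\in C\}$. For a reference point $\bar x$, we write $\Delta f=f(x)-f(\bar x)$, and similarly for other mappings. The closed ball and the sphere of radius $r$ about $\bar x$ are $B_r$ and $S_r$.

## 2. Preliminaries

The following facts are in Ref. [15]. Let $e$ be the identity, $L_xy=x\circ y$, and $Q_x=2L_x^2-L_{x^2}$. Both operators are self-adjoint, and $Q_xK\subseteq K$. We have $x\in K$ if and only if $L_x\succeq0$, and $x\in\operatorname{int}K$ if and only if $L_x\succ0$. Also $Q_xe=x^2$. For $c\in\operatorname{int}K$,
$$Q_{c^s}c^t=c^{2s+t},\qquad Q_{c^s}Q_{c^t}=Q_{c^{s+t}}.$$
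The square root is continuous on $K$ and smooth on $\operatorname{int}K$, with derivative $(2L_c)^{-1}$ at $c^2$.

We use the Brouwer degree (Ref. [16]). If $h$ is continuous and $\bar x$ is an isolated zero of $\Delta h$, then $\operatorname{ind}(h,\bar x)$ is the degree of $\Delta h$ at $0$ on a small ball about $\bar x$. It equals $\pm1$ when $h$ is one-to-one near $\bar x$.

**Definition 2.1** (Ref. [7]). A nonempty set $T_f$ of linear maps is an *H-differential* of $f$ at $\bar x$ if every sequence $x^k\to\bar x$ has a subsequence along which $f(x^k)-f(\bar x)-A(x^k-\bar x)=o(\|x^k-\bar x\|)$ for some $A\in T_f$.

Fix a weight $\tau\in[0,1]$ and put
$$h=\tau f+(1-\tau)g.$$

**Definition 2.2.** The pair $(f,g)$ has the *local relatively Cartesian $P_0$-property at $\bar x$ with weight $\tau$*, briefly $P_0(\tau)$, if the following hold.

(i) For each $\eta>0$ and all $x\ne\bar x$ sufficiently close to $\bar x$, there is $\nu$ with
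$$\Delta h_\nu\ne0,\qquad \langle\Delta f_\nu,\Delta g_\nu\rangle\ge-\eta\|\Delta h_\nu\|^2. \tag{2.1}$$

(ii) $\operatorname{ind}(h,\bar x)\ne0$.

The index is defined because of (i). Both conditions hold if, for all distinct $x,y$ near $\bar x$, there is $\nu$ with
$$h_\nu(x)\ne h_\nu(y),\qquad \langle f_\nu(x)-f_\nu(y),\,g_\nu(x)-g_\nu(y)\rangle\ge0, \tag{2.2}$$
since $h$ is then one-to-one. For $\tau=0$, (2.2) says that $g$ is one-to-one and $f\circ g^{-1}$ has the Cartesian $P_0$-property. For $0<\tau<1$, the first requirement in (2.2) can be replaced by $(f_\nu(x),g_\nu(x))\ne(f_\nu(y),g_\nu(y))$, so neither $f$ nor $g$ has to be one-to-one.

Condition (i) also follows from the usual assumption on H-differentials.

**Proposition 2.1.** *Let $f,g$ have H-differentials $T_f,T_g$ at $\bar x$. Suppose that for all $A\in T_f$, $B\in T_g$ and $d\neq0$ there is $\nu$ with*
$$(\tau Ad+(1-\tau)Bd)_\nu\ne0,\qquad \langle (Ad)_\nu,(Bd)_\nu\rangle\ge0. \tag{2.3}$$
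*Then Definition 2.2(i) holds, $\|\Delta f\|+\|\Delta g\|=O(\|x-\bar x\|)$, and $\|x-\bar x\|=O(\|\Delta h\|)$.*

**Proof.** Let $x^k\to\bar x$ with $t_k=\|x^k-\bar x\|>0$. Along a subsequence,
$$(x^k-\bar x)/t_k\to d\neq0,\qquad \Delta f/t_k\to Ad,\qquad \Delta g/t_k\to Bd$$
for some $A\in T_f$, $B\in T_g$. Take $\nu$ from (2.3). Then $\|\Delta h_\nu\|/t_k$ has a positive limit, and $\langle\Delta f_\nu,\Delta g_\nu\rangle/\|\Delta h_\nu\|^2$ has a nonnegative limit. Hence no sequence can violate any of the three assertions. ∎

For $\tau=0$, (2.3) means that $B$ is nonsingular and $AB^{-1}$ has the Cartesian $P_0$-property.

**Definition 2.3.** Under $P_0(\tau)$, the *slope* of a function $\Psi$ at $\bar x$ is
$$D\Psi(\bar x)=\limsup_{x\to\bar x,\ x\neq\bar x}\frac{\Psi(\bar x)-\Psi(x)}{\|\Delta h\|}.$$
The point $\bar x$ is *stationary* if $D\Psi(\bar x)\le0$.

Every local minimizer is stationary. If $\|x-\bar x\|=O(\|\Delta h\|)$, then $\bar x$ is also stationary whenever
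$$\liminf_{x\to\bar x}\frac{\Psi(x)-\Psi(\bar x)}{\|x-\bar x\|}\ge0 .$$
For $g(x)=x$ and $\tau=0$ the two conditions coincide, and they reduce to $\nabla\Psi(\bar x)=0$ when $\Psi$ is differentiable. We make no claim about Clarke or limiting stationarity.

## 3. The C-function and its merit function

**Definition 3.1.** A function $\psi_\nu:J_\nu\times J_\nu\to[0,\infty)$ is *admissible* if

(A1) $\psi_\nu(a,b)=0$ exactly when $a,b\in K_\nu$ and $\langle a,b\rangle=0$;

(A2) $\psi_\nu$ is differentiable, and $\langle\nabla_a\psi_\nu,\nabla_b\psi_\nu\rangle>0$ wherever $\psi_\nu>0$.

We write
$$\Psi_\nu(x)=\psi_\nu(f_\nu(x),g_\nu(x)),\qquad \Psi=\sum_{\nu=1}^m\Psi_\nu .$$

The main example comes from the FB function on a Euclidean Jordan algebra,
$$\phi(a,b)=(a^2+b^2)^{1/2}-a-b,\qquad \psi_{FB}=\tfrac12\|\phi\|^2 .$$
We use two published facts: $\psi_{FB}$ satisfies (A1) (Ref. [17]), and it is continuously differentiable everywhere (Refs. [18,19]). The sign property in (A2) is also known (Ref. [4]). We prove the following estimates because their constants are needed later.

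**Proposition 3.1.** *Let $u=\nabla_a\psi_{FB}(a,b)$, $v=\nabla_b\psi_{FB}(a,b)$ and $\phi=\phi(a,b)$. Then:*

(a) *$\|u\|\le2\|\phi\|$ and $\|v\|\le2\|\phi\|$;*

(b) *$2(\|a\|^2+\|b\|^2)\langle u,v\rangle\ge\|\phi\|^4$;*

(c) *$\big|\|\phi(a',b')\|-\|\phi(a,b)\|\big|\le2\|a'-a\|+2\|b'-b\|$ for all $a',b'$;*

(d) *$\|\phi\|\ge\operatorname{dist}(a,K)$.*

**Proof.** By continuity, it suffices to prove (a), (b) and (d) on the dense set where $c=(a^2+b^2)^{1/2}\in\operatorname{int}K$. There the chain rule gives
$$u=(L_a-L_c)w,\qquad v=(L_b-L_c)w,\qquad w=L_c^{-1}\phi. \tag{3.1}$$

The operator $R=Q_{c^{-1/2}}(Q_a+Q_b)Q_{c^{-1/2}}$ is self-adjoint, maps $K$ into $K$, and fixes $c$. It therefore maps the bounded neighborhood $(c-K)\cap(K-c)$ of $0$ into itself. Its powers are bounded, so $R\preceq I$, that is, $Q_a+Q_b\preceq Q_c$. Since $L_{a^2}+L_{b^2}=L_{c^2}$, we obtain
$$L_a^2+L_b^2\preceq L_c^2 \tag{3.2}$$
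(compare Ref. [4]). Thus $\|L_aw\|,\|L_bw\|\le\|L_cw\|=\|\phi\|$, which proves (a).

By (3.1) and (3.2),
$$2\langle u,v\rangle=\|\phi\circ w\|^2+\|L_cw\|^2-\|L_aw\|^2-\|L_bw\|^2\ge\|\phi\circ w\|^2 .$$
Moreover $\langle\phi\circ w,c\rangle=\langle\phi,c\circ w\rangle=\|\phi\|^2$ and $\|c\|^2=\|a\|^2+\|b\|^2$. The Cauchy–Schwarz inequality gives (b).

By (a), the partial gradients of $(2\psi_{FB}+\xi)^{1/2}$ have norm at most $2$ for every $\xi>0$. Letting $\xi\downarrow0$ gives (c).

Finally, (3.2) and operator monotonicity of the square root give $L_b\preceq L_c$. Hence $c-b\in K$, and (d) follows from $\phi=(c-b)-a$. ∎

So $\psi_{FB}$ is admissible. The function $\|\phi\|^\kappa$ is admissible for every $\kappa>1$ as well, its differentiability at zeros following from (c).

The next two lemmas take the place of derivatives of $f$ and $g$.

**Lemma 3.1.** *Let $p,q:B_r\to J$ be continuous. Suppose that $\max_\nu\langle p_\nu(x),q_\nu(x)\rangle>0$ on $S_r$, and that $\tau p+(1-\tau)q$ has nonzero degree at $0$ on $\operatorname{int}B_r$. Let $G_\nu:J_\nu\to J_\nu$ be continuous with $\langle G_\nu(z),G_\nu(z)-z\rangle\le0$ for all $z$. Then for each $d\in J\setminus\{0\}$ there are $x\in S_r$ and $t>0$ such that*
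$$q_\nu(x)-G_\nu\big(q_\nu(x)-p_\nu(x)\big)=t\,d_\nu\qquad(\nu=1,\dots,m). \tag{3.3}$$

**Proof.** For $s\in[0,1]$, define $F^s$ blockwise by
$$F^s_\nu=q_\nu-(1-s)\tau z_\nu-sG_\nu(z_\nu),\qquad z_\nu=q_\nu-p_\nu .$$
The set $\{y:\langle y,y-z_\nu\rangle\le0\}$ is a ball containing $\tau z_\nu$ and $G_\nu(z_\nu)$. If $F^s(x)=0$, then $q_\nu$ lies in this ball, so $\langle q_\nu,p_\nu\rangle\le0$ for every $\nu$. This cannot happen on $S_r$.

Since $F^0=\tau p+(1-\tau)q$, the map $F^1$ has nonzero degree. For large $t$, the map $F^1-td$ has no zero in $B_r$ and so has degree zero. By homotopy invariance, $F^1(x)=td$ for some $x\in S_r$ and $t\ge0$. As $F^1\ne0$ on $S_r$, we have $t>0$. ∎

**Lemma 3.2.** *Let $\langle u,v\rangle>0$, let $\theta\in(0,1)$, and put*
$$\sigma=\frac{\langle u,v\rangle}{(1-\tau)\|u\|+\tau\|v\|}. \tag{3.4}$$
*There are a closed convex cone $C$ and $\delta>0$ such that $-u\in C\cap C^*$ and, for all $p\in C^*$ and $q\in C$,*
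$$\langle u,p\rangle+\langle v,q\rangle\le-\theta\sigma\|\tau p+(1-\tau)q\|-\delta(\|p\|+\|q\|). \tag{3.5}$$

**Proof.** Let $\hat u=u/\|u\|$, $\hat v=v/\|v\|$ and $\chi=\langle\hat u,\hat v\rangle\in(0,1]$. Put
$$\lambda_0=\frac{\tau\|v\|}{(1-\tau)\|u\|+\tau\|v\|},\qquad \lambda=\theta\lambda_0+\frac{1-\theta}2\in(0,1).$$
Let $C$ be the cone generated by the closed ball $E$ with center $-\hat u$ and radius $\lambda\chi<1$. It is closed and convex, and $-u\in C\cap C^*$.

For $0\ne p\in C^*$, pairing $p$ with $-\hat u-\lambda\chi p/\|p\|\in E$ gives
$$\langle\hat u,p\rangle\le-\lambda\chi\|p\|.$$
For $0\neq q\in C$, let $y$ be the projection of $-\hat u$ onto the ray through $q$. Then $y\in E$ and $0<\|y\|\le1$. Since $\langle\hat v,y\rangle\le-\chi+\lambda\chi$, we get
$$\langle\hat v,q\rangle\le-(1-\lambda)\chi\|q\|.$$
Now $\lambda_0\chi\|u\|=\tau\sigma$ and $(1-\lambda_0)\chi\|v\|=(1-\tau)\sigma$. With $\delta=\frac12(1-\theta)\chi\min\{\|u\|,\|v\|\}$, it follows that
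$$\langle u,p\rangle+\langle v,q\rangle\le-(\theta\tau\sigma+\delta)\|p\|-(\theta(1-\tau)\sigma+\delta)\|q\|.$$
The triangle inequality gives (3.5). ∎

For admissible $\psi_\nu$, let $u_\nu,v_\nu$ be the partial gradients at $(f_\nu(\bar x),g_\nu(\bar x))$. When $\Psi_\nu(\bar x)>0$, let $\sigma_\nu>0$ be the number (3.4) formed from $u_\nu,v_\nu$. We now show that any chosen unsolved blocks can be improved simultaneously while $h$ stays fixed on the other blocks.

**Proposition 3.2.** *Let $f,g$ be continuous with property $P_0(\tau)$ at $\bar x$, and let the $\psi_\nu$ be admissible. Let $I$ be a nonempty subset of $\{\nu:\Psi_\nu(\bar x)>0\}$, and let $\theta\in(0,1)$. For every sufficiently small $r>0$ there is $x\in S_r$ such that*
$$\Delta h_\nu=0\quad(\nu\notin I),\qquad \Psi_\nu(x)<\Psi_\nu(\bar x)-\theta\sigma_\nu\|\Delta h_\nu\|\quad(\nu\in I). \tag{3.6}$$

**Proof.** For $\nu\in I$, take $C_\nu\subset J_\nu$ from Lemma 3.2, with a common $\delta>0$. Choose $\eta\in(0,\frac12]$ with
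$$2\eta\max\{\|u_\nu\|,\|v_\nu\|\}\le\delta/2\qquad(\nu\in I).$$
Let $r$ be so small that Definition 2.2(i) holds with this $\eta$ on $B_r\setminus\{\bar x\}$ and, on $B_r$,
$$\Delta\Psi_\nu\le\langle u_\nu,\Delta f_\nu\rangle+\langle v_\nu,\Delta g_\nu\rangle+\tfrac\delta8(\|\Delta f_\nu\|+\|\Delta g_\nu\|)\qquad(\nu\in I). \tag{3.7}$$
Inequality (3.7) uses only differentiability of $\psi_\nu$ and continuity of $f,g$.

Set
$$p=\Delta f+2\eta(1-\tau)\Delta h,\qquad q=\Delta g+2\eta\tau\Delta h .$$
Direct calculation gives
$$\tau p+(1-\tau)q=(1+4\eta\tau(1-\tau))\Delta h, \tag{3.8}$$
$$\langle p_\nu,q_\nu\rangle\ge\langle\Delta f_\nu,\Delta g_\nu\rangle+2\eta\|\Delta h_\nu\|^2 .$$
By Definition 2.2, $p$ and $q$ satisfy the hypotheses of Lemma 3.1. Apply that lemma with
$$G_\nu=\Pi_{C_\nu},\ \ d_\nu=-u_\nu\quad(\nu\in I),\qquad\qquad G_\nu(z)=\tau z,\ \ d_\nu=0\quad(\nu\notin I).$$
We obtain $x\in S_r$ and $t>0$ satisfying (3.3). For $\nu\notin I$, (3.3) and (3.8) give $\Delta h_\nu=0$.

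Let $\nu\in I$ and $z=q_\nu-p_\nu$. Since $\Pi_{C_\nu}(z)-z\in C_\nu^*$ and $d_\nu\in C_\nu\cap C_\nu^*$,
$$q_\nu=\Pi_{C_\nu}(z)+td_\nu\in C_\nu,\qquad p_\nu=\Pi_{C_\nu}(z)-z+td_\nu\in C_\nu^* .$$
Put $M=\|p_\nu\|+\|q_\nu\|$. Then $M>0$ because $td_\nu\ne0$, and $\|\Delta h_\nu\|\le M$ by (3.8). Hence
$$\|p_\nu-\Delta f_\nu\|+\|q_\nu-\Delta g_\nu\|\le2\eta M,\qquad \|\Delta f_\nu\|+\|\Delta g_\nu\|\le2M .$$
Combining these bounds with (3.5), (3.7) and (3.8) yields
$$\Delta\Psi_\nu\le-\theta\sigma_\nu\|\Delta h_\nu\|-\delta M+\tfrac\delta2M+\tfrac\delta4M<-\theta\sigma_\nu\|\Delta h_\nu\|.\qquad∎$$

## 4. Stationary point analysis

Let $Z=\{\nu:\Psi_\nu(\bar x)=0\}$ be the set of blocks solved at $\bar x$, and let a subscript $Z$ denote restriction to these blocks. Put $M_r=\{x\in S_r:\Delta h_Z=0\}$. If $\bar x$ is not a solution, define
$$\sigma=\min_{\nu\notin Z}\sigma_\nu,\qquad
\ell=\liminf_{r\downarrow0}\sup_{x\in M_r}\frac{\sum_{\nu\in Z}\Psi_\nu(x)}{\|\Delta h\|},\qquad
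\gamma=\liminf_{r\downarrow0}\sup_{x\in S_r}\frac{\|\Delta f_Z-\Delta g_Z\|}{\|\Delta h\|^{1/2}} .$$
When $Z$ is empty, $\ell=\gamma=0$.

**Theorem 4.1.** *Let $f,g$ be continuous with property $P_0(\tau)$ at $\bar x$, and suppose that $\bar x$ does not solve GSCCP$(f,g)$. For admissible $\psi_1,\dots,\psi_m$,*
$$D\Psi(\bar x)\ge\sigma-\ell,\qquad \sigma>0. \tag{4.1}$$
*For the FB merit function,*
$$D\Psi(\bar x)\ge\sigma-2\gamma^2,\qquad
\sigma\ge\min_{\nu\notin Z}\frac{\|\phi(f_\nu(\bar x),g_\nu(\bar x))\|^3}{4(\|f_\nu(\bar x)\|^2+\|g_\nu(\bar x)\|^2)}>0. \tag{4.2}$$

**Proof.** Apply Proposition 3.2 with $I$ the complement of $Z$. For each small $r$ it gives $x\in M_r$ with
$$\Psi(\bar x)-\Psi(x)\ge\theta\sigma\sum_{\nu\notin Z}\|\Delta h_\nu\|-\sum_{\nu\in Z}\Psi_\nu(x)\ge\theta\sigma\|\Delta h\|-\sum_{\nu\in Z}\Psi_\nu(x).$$
Divide by $\|\Delta h\|>0$, let $r\downarrow0$ along radii realizing $\ell$, and then let $\theta\uparrow1$. This proves (4.1).

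Now take the FB merit function. Let $x\in M_r$, $\nu\in Z$ and $z_\nu=\Delta f_\nu-\Delta g_\nu$. Since $\Delta h_\nu=0$, we have $\Delta f_\nu=(1-\tau)z_\nu$ and $\Delta g_\nu=-\tau z_\nu$. Proposition 3.1(c) gives $\Psi_\nu(x)\le2\|z_\nu\|^2$, and so $\ell\le2\gamma^2$. The bound on $\sigma$ follows from Proposition 3.1(a),(b). ∎

**Corollary 4.1.** *Let $f,g$ be continuous with property $P_0(\tau)$ at $\bar x$, and let $\Psi$ be the FB merit function. Assume one of the following:*

(a) *$\|\Delta f_Z-\Delta g_Z\|=o(\|\Delta h\|^{1/2})$;*

(b) *$\|x-\bar x\|=O(\|\Delta h\|)$, and $\|\Delta f\|+\|\Delta g\|=O(\|x-\bar x\|^\alpha)$ for some $\alpha>1/2$;*

(c) *$m=1$.*

*Then $\bar x$ is stationary if and only if it solves GSCCP$(f,g)$.*

**Proof.** A solution minimizes $\Psi$. At a non-solution each assumption gives $\gamma=0$, so $D\Psi(\bar x)>0$ by (4.2). ∎

Since the factors need not be simple, case (c) with $\tau=1/2$ covers every continuous relatively monotone pair for which $f+g$ is one-to-one.

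Next we recover the H-differentiable theorem. Write $u=(u_\nu)$ and $v=(v_\nu)$. By the chain rule,
$$T_\Psi=\{A^Tu+B^Tv:A\in T_f,\ B\in T_g\}$$
is an H-differential of $\Psi$ at $\bar x$.

**Corollary 4.2.** *Let $f,g$ be continuous and H-differentiable at $\bar x$, let (2.3) hold for some $\tau\in[0,1]$, and let the $\psi_\nu$ be admissible.*

(a) *If $\operatorname{ind}(h,\bar x)\neq0$ and $\bar x$ is not a solution, then*
$$\limsup_{x\to\bar x}\frac{\Psi(\bar x)-\Psi(x)}{\|x-\bar x\|}>0 .$$

(b) *Without any index assumption, $0\in T_\Psi$ if and only if $\bar x$ is a solution.*

**Proof.** For $\nu\in Z$, both $\psi_\nu$ and its gradient vanish at $(f_\nu(\bar x),g_\nu(\bar x))$. Proposition 2.1 then gives $\Psi_\nu(x)=o(\|\Delta h\|)$, so $\ell=0$. Part (a) follows from (4.1) and $\|x-\bar x\|=O(\|\Delta h\|)$.

For (b), note that $u=v=0$ at a solution. At a non-solution, fix $A\in T_f$ and $B\in T_g$, and consider the affine mappings
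$$f(\bar x)+A(x-\bar x),\qquad g(\bar x)+B(x-\bar x).$$
By (2.3), $\tau A+(1-\tau)B$ is nonsingular, so (a) applies to this pair. Its merit function has gradient $A^Tu+B^Tv$ at $\bar x$, which is therefore nonzero. ∎

We turn to sharpness. Let $m\ge2$, $g(x)=x$ and $\tau=0$, and put $\hat e_\nu=e_\nu/\|e_\nu\|$, where $e_\nu$ is the identity of $J_\nu$. For a continuous $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$, define
$$f_1(x)=\Pi_{K_1}(x_1-\hat e_1)-\omega(\|x_2\|)\hat e_1,\qquad f_2(x)=\Pi_{K_2}(x_2-\hat e_2)-\hat e_2,\qquad f_\nu(x)=x_\nu\ \ (\nu\ge3). \tag{4.3}$$

This mapping has the Cartesian $P_0$-property on all of $J$. Indeed, projections are monotone. If $x_\nu\ne y_\nu$ for some $\nu\ge2$, that index satisfies (2.2). Otherwise $x_2=y_2$, and $\nu=1$ does.

The problem has the solution $((1+\omega(2))\hat e_1,\,2\hat e_2,\,0,\dots,0)$. Near $\bar x=0$,
$$f_1(x)=-\omega(\|x_2\|)\hat e_1,\qquad f_2(x)=-\hat e_2 .$$
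Thus $0$ is not a solution, and block $2$ is the only unsolved block there.

**Theorem 4.2.** *Let $m\ge2$, $g(x)=x$ and $\tau=0$.*

(a) *For every $\gamma_0\in[0,1]$, the mapping (4.3) with $\omega(r)=\gamma_0\sqrt r$ has $\sigma=2$ and $\gamma=\gamma_0$ at $0$. The FB merit function satisfies $D\Psi(0)=\sigma-2\gamma^2$.*

(b) *Let $\kappa>1$ and $\Psi^{(\kappa)}(x)=\sum_\nu\|\phi(f_\nu(x),x_\nu)\|^\kappa$. For $\mu:(0,\infty)\to(0,\infty)$, let $\mathcal F_\mu$ be the class of continuous Cartesian $P_0$ mappings $f:J\to J$ with $\|\Delta f\|=O(\mu(\|x-\bar x\|))$ at every $\bar x$. The following are equivalent:*

- (i) *$\liminf_{r\downarrow0}\mu(r)^\kappa/r=0$;*
- (ii) *for every $f\in\mathcal F_\mu$, all stationary points of $\Psi^{(\kappa)}$ are solutions;*
- (iii) *for every $f\in\mathcal F_\mu$, all local minimizers of $\Psi^{(\kappa)}$ are solutions.*

(c) *For any continuous nonnegative $\psi_1,\dots,\psi_m$ satisfying (A1), there is a solvable problem with a continuous Cartesian $P_0$ mapping $f$ for which $\sum_\nu\Psi_\nu$ has a local minimizer that is not a solution.*

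**Proof.** (a) Formula (3.1) at $(-\hat e_2,0)$ gives $u_2=-4\hat e_2$ and $v_2=-2\hat e_2$, so $\sigma=2$. The value of $\gamma$ is immediate from (4.3).

For $s\ge0$ we have $\|\phi(-s\hat e_1,0)\|=2s$. With $s=\gamma_0\|x_2\|^{1/2}$, Proposition 3.1(c) gives, near $0$,
$$\Psi_1(x)\ge2(s-\|x_1\|)_+^2\ge2s^2-4s\|x_1\|=2\gamma_0^2\|x_2\|-o(\|x\|).$$
Also $\Psi_2(0)-\Psi_2(x)\le2\|x_2\|+o(\|x\|)$. Hence $D\Psi(0)\le2-2\gamma_0^2$, and (4.2) gives the reverse inequality.

(b) Assume (i), and let $\bar x$ be a non-solution. For $x\in M_r$ and $\nu\in Z$ we have $x_\nu=\bar x_\nu$. By Proposition 3.1(c),
$$\|\phi(f_\nu(x),x_\nu)\|^\kappa\le(2\|\Delta f_\nu\|)^\kappa=O(\mu(r)^\kappa).$$
Thus $\ell=0$, and (4.1) proves (ii). Clearly (ii) implies (iii).

Suppose that (i) fails. Then $r^{1/\kappa}=O(\mu(r))$, so the mapping (4.3) with $\omega(r)=Lr^{1/\kappa}$ belongs to $\mathcal F_\mu$ for every $L>0$. By Proposition 3.1(d), the first term of $\Psi^{(\kappa)}$ is at least $L^\kappa\|x_2\|$ near $0$. By Proposition 3.1(c), the second term falls below its value at $0$ by at most $L_0\|x_2\|$ near $0$, with $L_0$ independent of $L$. If $L^\kappa\ge L_0$, then $0$ is a local minimizer, so (iii) fails.

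(c) For $s\in[0,1]$ and $r\ge0$, define
$$\alpha(s)=\min\{\psi_1(-s'\hat e_1,y):s\le s'\le1,\ \|y\|\le1\},$$
$$\beta(r)=\max\{\psi_2(-\hat e_2,0)-\psi_2(-\hat e_2,y):\|y\|\le r\}.$$
Both functions are continuous and nondecreasing, and both vanish at $0$. By (A1), $\alpha(s)>0$ for $s>0$. Hence $s\mapsto s\alpha(s)$ is a homeomorphism of $[0,1]$ onto $[0,\alpha(1)]$, and
$$\omega(r)\,\alpha(\omega(r))=\min\{\beta(r),\alpha(1)\}$$
defines a continuous $\omega:[0,\infty)\to[0,1]$ with $\omega(0)=0$. For the mapping (4.3) and $x$ near $0$,
$$\Psi_1(x)\ge\alpha(\omega(\|x_2\|))\ge\beta(\|x_2\|)\ge\Psi_2(0)-\Psi_2(x).$$
Since $\Psi(0)=\Psi_2(0)$, the origin is a local minimizer. ∎

The case $\kappa=2$ of (b) is the threshold $1/2$ for the FB merit function. For example, (4.3) with $\omega(r)=r^{2/3}$ is not H-differentiable at $0$, yet all stationary points of its FB merit function are solutions.

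By Theorem 4.2(c), a merit function for arbitrary continuous data cannot be a sum over the blocks. We now construct one that couples them.

Fix $\varepsilon\in(0,1)$. For $0\ne s\in\mathbb R^m_+$, let $N_\varepsilon(s)$ be the solution $t>0$ of
$$\sum_{\nu=1}^m(s_\nu-\varepsilon t)_+^2=(1-\varepsilon)^2t^2, \tag{4.4}$$
and put $N_\varepsilon(0)=0$. The solution exists and is unique, because the left side is nonincreasing and positive at $t=0$, while the right side increases from $0$ to $\infty$. The function $N_\varepsilon$ is the restriction to $\mathbb R^m_+$ of the norm whose unit ball is $\varepsilon[-1,1]^m$ plus $(1-\varepsilon)$ times the Euclidean unit ball. Define
$$s_\nu=\sqrt{2\psi_\nu(a_\nu,b_\nu)},\qquad \Theta_\varepsilon(a,b)=\tfrac12N_\varepsilon(s)^2,\qquad \Psi^\varepsilon(x)=\Theta_\varepsilon(f(x),g(x)).$$
For the FB function, $s_\nu=\|\phi(a_\nu,b_\nu)\|$.

**Theorem 4.3.** *Let the $\psi_\nu$ be admissible and continuously differentiable, for instance $\psi_\nu=\psi_{FB}$.*

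(a) *$\Theta_\varepsilon$ is continuously differentiable on $J\times J$, and*
$$\big(1+\varepsilon(\sqrt m-1)\big)^{-2}\,\Psi\le\Psi^\varepsilon\le\Psi .$$

(b) *Let $f,g$ be continuous with property $P_0(\tau)$ at $\bar x$. Then $\bar x$ is a local minimizer of $\Psi^\varepsilon$ if and only if it solves GSCCP$(f,g)$.*

(c) *Under the assumptions of (b), if $\bar x$ is not a solution and $s_\nu\ne\varepsilon N_\varepsilon(s)$ at $\bar x$ for every $\nu$, then $D\Psi^\varepsilon(\bar x)>0$.*

**Proof.** (a) At $t=\|s\|$ we have $(s_\nu-\varepsilon t)_+\le(1-\varepsilon)s_\nu$, so $N_\varepsilon(s)\le\|s\|$. At $t=N_\varepsilon(s)$, (4.4) and the triangle inequality give $\|s\|\le(1-\varepsilon)t+\varepsilon\sqrt m\,t$. These are the stated bounds.

Put $y_\nu=s_\nu^2/2$ and $T(y)=\frac12N_\varepsilon(s)^2$. For $t>0$, equation (4.4) is continuously differentiable in $(y,t)$, because its $\nu$th term vanishes for $y_\nu$ near $0$. The implicit function theorem shows that $T$ is continuously differentiable on $\mathbb R^m_+\setminus\{0\}$. With $t=N_\varepsilon(s)$,
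$$\frac{\partial T}{\partial y_\nu}=\frac{t\,(s_\nu-\varepsilon t)_+}{s_\nu\big[(1-\varepsilon)^2t+\varepsilon\sum_j(s_j-\varepsilon t)_+\big]}\in\big[0,(1-\varepsilon)^{-2}\big], \tag{4.5}$$
where the value is $0$ if $s_\nu\le\varepsilon t$. Thus $\Theta_\varepsilon$ is continuously differentiable off its zero set.

At a zero, $0\le\Theta_\varepsilon\le\sum_\nu\psi_\nu$ shows that $\Theta_\varepsilon$ is differentiable with gradient $0$. The gradient is continuous there, since the weights (4.5) are bounded and each $\nabla\psi_\nu$ tends to $0$.

(b) A solution is a global minimizer. Suppose that $\bar x$ is not a solution, and let $\bar y=(\Psi_\nu(\bar x))_\nu\ne0$. By (4.4) and (4.5), on a convex neighborhood of $\bar y$ in $\mathbb R^m_+$:

- all partial derivatives of $T$ are nonnegative;
- those with $\nu\in Z$ vanish identically;
- at least one with $\nu\notin Z$ is positive.

Proposition 3.2, with $I$ the complement of $Z$, gives points $x$ arbitrarily close to $\bar x$ with $\Psi_\nu(x)<\Psi_\nu(\bar x)$ for all $\nu\notin Z$. By the mean value theorem for $T$, these points satisfy $\Psi^\varepsilon(x)<\Psi^\varepsilon(\bar x)$.

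(c) Let $I=\{\nu:s_\nu>\varepsilon N_\varepsilon(s)\text{ at }\bar x\}$, which is nonempty by (4.4) and disjoint from $Z$. Near $\bar y$, the derivatives (4.5) vanish for $\nu\notin I$ and are at least some $w_0>0$ for $\nu\in I$. The points supplied by Proposition 3.2 for this $I$ therefore satisfy
$$\Psi^\varepsilon(\bar x)-\Psi^\varepsilon(x)\ge w_0\sum_{\nu\in I}\big(\Psi_\nu(\bar x)-\Psi_\nu(x)\big)\ge w_0\theta\sigma\|\Delta h\|.\qquad∎$$

## 5. Conclusions

Under the local relatively Cartesian $P_0$-property, H-differentiability can be removed from the stationary point theorem for GSCCP$(f,g)$. For the FB merit function, the only regularity needed beyond continuity concerns the blocks already solved, and on reducible cones its sharp order is $1/2$. For the merit function $\Psi^\varepsilon$, continuity alone makes every local minimizer a solution.
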